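# How close are the adversarial examples? Exact robustness of kernel machines that interpolate noisy labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that fits noisy labels exactly is wrong at every mislabeled training point, and this has been proposed as an explanation for adversarial examples. The explanation reaches only perturbations as large as the distance between data points, whereas the perturbations seen in practice are far smaller.

This paper determines the distance to the nearest adversarial example for interpolating kernel machines on the $d$-sphere, including the Laplace kernel and ReLU neural tangent kernels of any depth. As the sample size and then the dimension grow, the classifier becomes Bayes optimal. Yet a typical point has an adversarial example at $(c+o(1))/\sqrt d$ times the distance to its nearest training point. We find the constant $c$ at every noise level, by proving that the interpolant is locally a spherical spin glass. We also give the noise threshold above which one gradient step finds such an example. Simplicial interpolation is at least as fragile in order of magnitude, while singularly weighted nearest neighbor schemes are as robust as any interpolating rule can be.

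## 1 Introduction

Belkin, Hsu and Mitra [3] showed that fitting noisy labels exactly is compatible with near-optimal risk. They suggested that adversarial examples are the price: each mislabeled point is surrounded by a small basin of errors, and these basins become dense as the sample grows. They also separated *direct* interpolation schemes, such as weighted nearest neighbors, from *inverse* schemes, such as simplicial interpolation and kernel machines. They conjectured that the simplicial scheme is informative about kernel machines and neural networks.

The basin picture leaves out the most surprising feature of adversarial examples, their closeness. To reach a mislabeled training point one must travel at least as far as the nearest training point. An adversarial image is much closer to the original than any other image in the data set. We ask whether fitting noise can produce errors at this smaller scale, and exactly how close they are.

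**Related work.** Several mechanisms for adversarial examples have been analyzed.

*Label noise.* Sanyal et al. [24] and Paleka and Sanyal [20] made the argument of [3] quantitative, and Peng and Yang [21] treat regression. Bounds that hold for all interpolating rules operate at the spacing of the data. Paleka and Sanyal show that theirs is almost tight in this generality, and conjecture that inductive bias amplifies the effect. Hao and Zhang [15] prove lower bounds on adversarial squared loss for linear and neural tangent models.

*Concentration of measure.* Isoperimetry bounds the distance to the error set in terms of its measure [14]. At a fixed error rate, the resulting radius does not shrink with the sample size.

*Random and specially structured networks.* A gradient step changes the sign of an untrained random network [2, 7, 18]. For trained networks, non-robustness is known on nearly orthogonal data [27].

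*Average-case risk of kernel machines.* A spectral formula for the squared error was derived heuristically in [6, 25]. It was proved under concentration assumptions in [11, 17], which on the sphere cover sample sizes polynomial in $d$. Mallinar et al. [16] used the formula to predict an excess risk of order $1/d$ as $n\to\infty$. We prove a two-point version of this prediction as an intermediate step. Robustness requires more, since it depends on a maximum over a ball.

To our knowledge, none of these works determines the distance to the nearest adversarial example for a kernel machine trained on noisy data.

**What we do.** We show that near a test point the interpolant is uniformly close, with two derivatives, to a universal Gaussian field (Section 3). The maximum of this field over a ball is the ground state energy of a spherical spin glass. This gives the exact asymptotic distance to the nearest adversarial example, and lets us analyze specific attacks (Section 4).

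For example, with the Laplace kernel and 20% label noise, the limiting distance is $\frac{3e}{4\sqrt d}$ times the nearest neighbor distance. For the weighted nearest neighbor scheme of [3] the corresponding ratio is $1$ (Section 5). Thus the amplification conjectured in [20] occurs for standard kernel machines, and its size is of order $\sqrt d$.

The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Statistical model and notations

Let $X_1,\dots,X_n,X$ be independent with the uniform law $\mu$ on the unit sphere $S^d\subset\mathbb R^{d+1}$. Distances are Euclidean. The label $Y_i\in\{0,1\}$ is $f^*(X_i)$, flipped independently with a fixed probability $p\in(0,1/2)$. Thus $f^*$ is the Bayes classifier, the regression function is $\eta=p+(1-2p)f^*$, and the noise variance is $\sigma^2=p(1-p)$.

For a kernel $K$ and $S=\{X_1,\dots,X_n\}$, the minimum norm interpolant and its plug-in classifier are
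$$\hat\eta(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad w(x)=K(S,S)^{-1}K(S,x),\qquad \hat f(x)=\mathbf 1_{\{\hat\eta(x)>1/2\}}.$$
As in [3], an adversarial example is a point where $\hat f\ne f^*$. We compare
$$r_{\rm adv}=\inf\{|y-X|:\hat f(y)\neq f^*(y)\}\qquad\text{with}\qquad r_{\rm nn}=\min_i|X_i-X|.$$

Limits are taken in the order used in [3]. For random variables, $Z\rightsquigarrow z$ means
$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb P(|Z-z|>\delta)=0\quad\text{for every }\delta>0.$$
Put $r=n^{-1/d}$. As $n\to\infty$, the expected number of training points within distance $tr$ of $X$ tends to $t^d\operatorname{vol}(B^d)/\operatorname{vol}(S^d)\asymp t^d/\sqrt d$. Hence $r_{\rm nn}/r\rightsquigarrow1$.

### 2.2 Kernel and boundary conditions

The following conditions are assumed throughout.

*Kernel condition.* $K(x,y)=\sum_{j\ge0}a_j\langle x,y\rangle^j$, where the $a_j>0$ do not depend on $d$ or $n$. For some $\nu\in(0,1)$, the sequence $j^{1+\nu}a_j$ has a positive finite limit along even $j$, and also along odd $j$.

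*Boundary condition.* For each $d$, the $\delta$-neighborhood of the boundary of $\{f^*=1\}$ has measure $O(\delta)$. The constant may depend on $d$.

By the coefficient asymptotics of Chen and Xu [9], the kernel condition holds with $\nu=1/2$ for the Laplace kernel $e^{-b|x-y|}$, $b>0$. It also holds with $\nu=1/2$ for their ReLU neural tangent kernels of every depth with positive bias parameter.

## 3 The interpolant near a test point

The relevant length is
$$\ell=\frac{e\,r}{\sqrt d}.$$
Write $X=O(1,0,\dots,0)$, where $O$ is a uniformly random rotation independent of the training data. Define local coordinates by
$$y(u)=O\big(\sqrt{1-\ell^2|u|^2},\ \ell u\big),\qquad u\in B_T=\{u\in\mathbb R^d:|u|\le T\}.$$
Let $\|f\|_{C^m}$ be the supremum of $|\partial_v^if(u)|$ over $0\le i\le m$, $u\in B_T$ and unit vectors $v$. Let $G$ be the centered Gaussian field on $\mathbb R^d$ with
$$\mathbb E\,G(u)G(u')=e^{-|u-u'|^2/2}.$$

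**Theorem 3.1.** *For every $T\ge1$, the data and $G$ can be coupled so that*
$$\Big\|\hat\eta(y(\cdot))-\eta(X)-\sigma\sqrt{2\nu/d}\;G\Big\|_{C^2}\rightsquigarrow0 .$$

At any fixed $u$, the Gaussian term has size $d^{-1/2}$, so the prediction is correct. Its maximum over $B_T$ is of order one, because the ball contains exponentially many weakly correlated points. The proof also shows that the interpolant of the noise-free values $\eta(X_i)$ is asymptotically constant on this ball. The fluctuations come entirely from the fitted noise.

## 4 Adversarial examples of kernel machines

### 4.1 Distance to the nearest adversarial example

Let $E$ be a standard exponential random variable. For $t>0$ define
$$\Psi(t)=\frac12\inf_\psi\Big\{\mathbb E\,\psi(\min(E,t^2))+\int_0^{t^2}\frac{ds}{\psi(s)}\Big\},$$
where $\psi$ ranges over the continuous, positive, nondecreasing, concave functions on $[0,t^2]$. We will see that $\Psi$ is an increasing bijection of $(0,\infty)$, with $\Psi(t)=t$ for $t\le1$. Put
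$$\gamma=\frac{1/2-p}{\sqrt{2\nu\,p(1-p)}}.$$

**Theorem 4.1.** *For every $p\in(0,1/2)$,*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb P\big(\hat f(X)\ne f^*(X)\big)=0,\qquad\text{and}\qquad \sqrt d\;\frac{r_{\rm adv}}{r_{\rm nn}}\rightsquigarrow e\,\Psi^{-1}(\gamma).$$

The case $\nu=1/2$, $\gamma\le1$ has a closed form.

**Corollary 4.2.** *For the Laplace kernel with any bandwidth, and for the neural tangent kernels above, if $p\ge\frac12-\frac1{\sqrt8}\approx0.146$, then*
$$\sqrt d\;\frac{r_{\rm adv}}{r_{\rm nn}}\rightsquigarrow\frac{e\,(1-2p)}{2\sqrt{p(1-p)}}.$$

*Remark.* The success probability of an adversary with budget $t\ell$ jumps from zero to one at $t=\Psi^{-1}(\gamma)$. By the triangle inequality, the resulting examples are at distance at least $(1-o(1))r_{\rm nn}$ from every training point. They therefore do not lie in small basins around mislabeled points.

### 4.2 Finding adversarial examples

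We say that an attack *succeeds* if it finds a point with $\hat f\neq f^*$ with probability tending to one. It *fails* if this probability tends to zero.

**Theorem 4.3.** *Fix $T\ge1$.*

1. *Searching the segment $\{y(tv):|t|\le T\}$ in an independent uniformly random direction $v$ fails.*
2. *Searching this segment in the direction of the gradient of $\hat\eta$ at $X$ succeeds if $\gamma<e^{-1/2}$ and fails if $\gamma>e^{-1/2}$.*
3. *If $\gamma<2(1-e^{-T^2/2})$, a local search inside $y(B_T)$ succeeds. It uses a number of gradient and Hessian evaluations that does not depend on $n$ or $d$.*

For $\nu=1/2$, the threshold in part 2 is $p=\frac12-\frac1{2\sqrt{1+e}}\approx0.241$. Part 3 applies, with a suitable $T$, whenever $p>\frac12-\frac1{\sqrt5}\approx0.053$. The search in part 3 adapts Subag's algorithm for spherical spin glasses [26].

## 5 Direct and inverse schemes

Every interpolating classifier errs at the nearest mislabeled point. Since $p^{1/d}\to1$, that point is at distance $(1+o(1))r_{\rm nn}$. The direct scheme of [3] attains this bound. It averages the labels of the $k$ nearest neighbors of $x$ with weights proportional to $|x-X_i|^{-\delta}$.

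**Proposition 5.1.** *For this scheme, with $0<\delta<d/2$, $k\to\infty$ and $k/n\to0$, we have $r_{\rm adv}/r_{\rm nn}\rightsquigarrow1$.*

The inverse scheme of [3] interpolates linearly on each simplex of the Delaunay triangulation. It loses a factor $\sqrt d$, as the kernel machine does.

**Proposition 5.2.** *Let $\mu$ instead be uniform on a convex polytope in $\mathbb R^d$, and let $\hat f$ be the simplicial classifier. There is an absolute constant $C$ such that, for all $t>0$,*
$$\limsup_{d\to\infty}\limsup_{n\to\infty}\mathbb P\big(r_{\rm adv}>t\,r_{\rm nn}/\sqrt d\big)\le\frac{C}{pt^2}.$$

The reason is geometric. About $pd$ vertices of the simplex containing $X$ are mislabeled. Their weighted average is much closer to $X$ than any one of them, and it is misclassified.

## 6 Discussion and connections

The results support both the link between interpolation and adversarial examples and the analogy between simplicial and kernel interpolation. Interpolation alone forces errors only at the spacing of the data. The two inverse schemes combine many noisy labels into errors that are much closer.

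The asymptotic regime matters. We take $n\to\infty$ first, with uniform inputs and a constant flip rate. Also, $\Psi(t)\asymp\sqrt{\log t}$ for large $t$, so the constant in Theorem 4.1 is $\exp(\Theta(1/p))$ for small $p$. At very low noise the effect requires a very high dimension.

For $\gamma>2$, adversarial examples exist at distance $O(r_{\rm nn}/\sqrt d)$, but we have no efficient way to find them. Whether there is one is open.

## A Proofs

The proof of Theorem 3.1 rests on two estimates. At fixed points, the weights $w_i$ are exponentially small in $d$, and their inner products are deterministic up to an exponentially small error (A.1–A.3). On the whole ball, the interpolant is approximately determined by its values at only $e^{o(d)}$ points (A.4). Together these give the coupling (A.5).

Throughout, $d$ is large and $n\ge n_0(d)\ge8^d$. Constants $c,C>0$ may depend on $(a_j)$, $p$, $T$ and fixed exponents, but not on $n$ or $d$. The letter $\Lambda$ denotes a bound of the form $Cd^C$, which may change from line to line. Put $\varepsilon=(49/50)^d$.

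**We multiply $K$ by $r^{-2\nu}$**, which does not change $\hat\eta$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the rescaled kernel. Write $K=\sum_kN_k\lambda_kP_k$, where $N_k$ is the dimension of the spherical harmonics of degree $k$, and $P_k(x,y)$ is the zonal polynomial with $P_k(x,x)=1$. With $M_k=\binom{d+k}{k}$ and $z_k=1+k/d$, we have
$$z_k^d\le M_k\le(ez_k)^d,\qquad N_k\ge M_k/z_k,\qquad |P_k|\le1.$$

### A.1 Deterministic estimates

**Lemma A.1.**

(a) *If $M_k\ge n$, then $\lambda_k\le C/M_k$. Moreover $\sum_{k:M_k\ge n}N_k\lambda_k\ge1/\Lambda$.*

(b) *Every $f\in\mathcal H$ satisfies $n\|f\|_4^4\le C\varepsilon\,(n\|f\|_2^2+\|f\|_{\mathcal H}^2)^2$.*

(c) *We have $\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H}^2\le C(|x-y|/r)^{2\nu}$. If $Z\subset S^d$ is finite and $\rho_x$ is the distance from $x\in Z$ to the rest of $Z$, then*
$$K(Z,Z)\succeq\operatorname{diag}(h_x),\qquad h_x:=c\,d^{-1}(\rho_x/r)^{2\nu}.$$

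*Proof.* The kernel $K^\circ=2-|x-y|^{2\nu}=2-2^\nu(1-\langle x,y\rangle)^\nu$ has positive Taylor coefficients asymptotic to a multiple of $j^{-1-\nu}$. They are therefore comparable to the $a_j$. Each $\langle x,y\rangle^j$ is positive semidefinite, so $cK^\circ\preceq r^{2\nu}K\preceq CK^\circ$. This gives the first claim in (c).

Write $(a)_k$ for the rising factorial. By the Funk–Hecke formula, the eigenvalues of $K^\circ$ are
$$\lambda_k^\circ=\mathbb E|X_1-X_2|^{2\nu}\cdot\frac{\nu\,(1-\nu)_{k-1}}{(d+\nu)_k},\qquad k\ge1. \tag{1}$$
Standard bounds on ratios of gamma functions now give, uniformly in $d$ and $k\ge1$,
$$\lambda_kM_k\asymp r^{-2\nu}k^{-1-\nu}z_k^{1-\nu}.$$

(a) The right side is at most $C(rz_k)^{-2\nu}$, and $M_k\ge n$ implies $rz_k\ge1/e$. For the second claim, every $k\ge d/r$ has $M_k\ge n$ and $N_k\lambda_k\ge cr^{-2\nu}d^\nu k^{-1-2\nu}$. These terms sum to at least $cd^{-\nu}$.

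(b) Let $f_k$ be the degree $k$ component of $f$. The sharp Sobolev inequality of Lieb and Beckner [4, 13], with exponent $4$, states that
$$\|f\|_4^2\le\sum_kb_k\|f_k\|_2^2,\qquad b_k=\frac{(3d/4)_k}{(d/4)_k}.$$
With $t_j=j/d$,
$$\frac{b_k^2}{M_k}\le9\prod_{j=1}^k\frac{t_j(3+4t_j)^2}{(1+t_j)(1+4t_j)^2}=9\prod_{j=1}^k\Big(1-\frac1{(1+t_j)(1+4t_j)^2}\Big)\le9\Big(\frac{49}{50}\Big)^{\min(k,d)}.$$
For $k<d$ we have $M_k\le4^d\le\varepsilon n$. Hence $b_k^2\le9\varepsilon\max(n,M_k)$ for all $k$. By (a), $b_k\le C\sqrt{\varepsilon n}\,(1+1/(n\lambda_k))$, which proves (b).

(c) We use a decomposition by scale, in the spirit of local nondeterminism [22] and of stability bounds for scattered data [19]. On $\mathbb R^{d+1}$, let $g$ be the multiple of $(1/2-|x|)_+$ with $\|g\|_2=1$, and put $\chi=g*g$. Then $\chi$ is positive semidefinite, vanishes outside the unit ball, and has $\chi(0)=1$. Since $\|\partial_1g\|_2^2=2(d+2)(d+3)/(d+1)$,
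$$1-\chi(x)=\tfrac12\|g-g(\cdot-x)\|_2^2\le\min(1,Cd|x|^2).$$
By scaling, $\int_0^\infty(1-\chi(x/t))t^{2\nu-1}dt=A|x|^{2\nu}$ with $0<A\le Cd$.

Given $v\in\mathbb R^Z$, add the origin to $Z$ with weight $v_0=-\sum_xv_x$. Summing over the enlarged set,
$$v^{\mathsf T}K^\circ(Z,Z) v=-\sum_{x,y}v_xv_y|x-y|^{2\nu}=\frac1A\int_0^\infty\sum_{x,y}v_xv_y\,\chi\Big(\frac{x-y}t\Big)t^{2\nu-1}dt.$$
At scale $t$, each $x\in Z$ with $\rho_x/2\ge t$ forms a diagonal block of its own, and the remaining block is positive semidefinite. The integral is therefore at least $\sum_{x\in Z}v_x^2(\rho_x/2)^{2\nu}/(2\nu)$. ∎

### A.2 Size of the weights

We introduce an auxiliary ridge $\tau\in[0,1]$, in which we will later differentiate. All bounds are uniform in $\tau$. For a finite set $S$, put
$$w^S(x)=(K(S,S)+\tau I)^{-1}K(S,x),\qquad c_S(x,y)=K(x,y)-K(y,S)w^S(x),\qquad s_S(x)=\tau+c_S(x,x).$$
The number $s_S(x)$ is the minimum of $v^{\mathsf T}(K+\tau I)v$ over vectors on $S+x:=S\cup\{x\}$ with $v_x=1$. In particular $\|c_S(x,\cdot)\|_{\mathcal H}^2\le s_S(x)$. Block inversion gives
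$$c_{S+y}(x,x')=c_S(x,x')-\frac{c_S(x,y)c_S(y,x')}{s_S(y)},\qquad w^{S+y}_y(x)=\frac{c_S(x,y)}{s_S(y)}. \tag{2}$$

Let $Z$ be an iid sample of size between $n$ and $3n$. For $x\in Z$, let $\rho'_x$ be the distance to its second nearest neighbor in $Z$, and set
$$\Theta_x=\max\{1/h_x,\ C(1+(\rho_x'/r)^{2\nu})\}.$$
By Lemma A.1(c), for a suitable $C\ge1$,
$$\Theta_x^{-1}\le s_S(x)\le\Theta_x\qquad\text{if }S=Z\setminus\{x\}\text{ or }S=Z\setminus\{x,y\}. \tag{3}$$

**Lemma A.2.** *Let $x$ be the first point of $Z$ and $w=w^{Z\setminus\{x\}}(x)$. For fixed $b\ge0$ and $q\ge1$, the variables $\Theta_x$ and $\sum_yw_y^2\Theta_y^b$ have $L^q$ norm at most $\Lambda$. Moreover, for $g\in L^2(\mu)$,*
$$\mathbb E\Big|g(x)-\sum_yw_yg(y)\Big|\le\Lambda\|g\|_2. \tag{4}$$

*Proof.* A cap of radius $t\le2$ has measure between $\frac12(t/2)^d$ and $t^d$; see [1] for the lower bound. Thus $\mathbb P(\rho_x\le tr)\le3t^d$. Splitting the other points into two halves gives $\mathbb P(\rho'_x>tr)\le2\exp(-(t/2)^d/8)$. These tails bound each fixed moment of $\Theta_x$ once $d$ is large.

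Let $Q=(K(Z,Z)+\tau I)^{-1}$ and $h=\operatorname{diag}(h_x)$. The symmetric matrix $h^{1/2}Qh^{1/2}$ has norm at most one. Hence $\pi_{xy}=h_xQ_{xy}^2h_y$ has row and column sums at most one. Since $w_y=-s_{Z\setminus\{x\}}(x)Q_{xy}$, we have $w_y^2\le\pi_{xy}\Theta_x^3\Theta_y$. For any $m\ge1$, Jensen's inequality and exchangeability give
$$\mathbb E\Big(\sum_y\pi_{xy}\Theta_y^{b+1}\Big)^m\le\mathbb E\sum_y\pi_{xy}\Theta_y^{m(b+1)}=\mathbb E\,\Theta_x^{m(b+1)}\sum_y\pi_{yx}\le\Lambda.$$
Hölder's inequality proves the moment claim.

The residual in (4) equals $s_{Z\setminus\{x\}}(x)(Qg)_x$. The same norm bound gives $\sum_xh_x(Qg)_x^2\le\sum_xg(x)^2/h_x$. By rotation invariance, $h_x$ is independent of the location $x$. Therefore $\mathbb E\,h_x(Qg)_x^2\le\Lambda\|g\|_2^2$, and Cauchy–Schwarz gives (4). ∎

**Lemma A.3.** *Put $B_S(x)=n\|c_S(x,\cdot)\|_2^2$. Let $S$ be an iid sample of size $n-1$, and let $x,y$ be independent uniform points. Then $\|B_S(x)\|_{L^4}\le\Lambda$, and*
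$$n\,\mathbb E\big[c_S(x,y)^4/s_S(y)^b\big]\le\varepsilon\Lambda\qquad(b=2,4). \tag{5}$$

*Proof.* For $|S|=l$ with $n-1\le l\le2n$, let $\beta_l=\|B_S(x)\|_{L^4}$. Take $Z=S+x+y$, and put $\theta=c_S(x,y)/s_S(y)$ and $\theta'=c_S(x,y)/s_S(x)$. By (2),
$$(1-\theta\theta')\,c_S(x,\cdot)=c_{S+y}(x,\cdot)+\theta\,c_{S+x}(y,\cdot).$$
By (3), $1-\theta\theta'=s_{S+y}(x)/s_S(x)\ge\Theta_x^{-2}$ and $\theta^2\le\Theta_x\Theta_y$. Consequently
$$B_S(x)\le2(\Theta_x\Theta_y)^5\big(B_{S+y}(x)+B_{S+x}(y)\big).$$
Insert this in $\beta_l^4=n\,\mathbb E[c_S(x,y)^2B_S(x)^3]$. Use the symmetry in $x,y$, and then (2) and the exchangeability of the $l+1\ge n$ points of $S'=S+y$:
$$\begin{aligned}\beta_l^4&\le Cn\,\mathbb E\big[c_S(x,y)^2(\Theta_x\Theta_y)^{15}B_{S'}(x)^3\big]\\&\le C\,\mathbb E\Big[B_{S'}(x)^3\,\Theta_x^{15}\sum_{y\in S'}w^{S'}_y(x)^2\Theta_y^{17}\Big]\le\Lambda\beta_{l+1}^3.\end{aligned}$$
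The last step uses Hölder's inequality and Lemma A.2.

Also $\beta_l\le n\Lambda$, since $c_S(x,y)^2\le s_S(x)s_S(y)$. Fix one $\Lambda$ for both bounds, and iterate $\beta_l/\Lambda\le(\beta_{l+1}/\Lambda)^{3/4}$ for $n$ steps. This yields $\beta_{n-1}\le\Lambda n^{(3/4)^n}\le2\Lambda$.

For (5), integrate first over $x$ and apply Lemma A.1(b) to $c_S(y,\cdot)$. The left side is at most $C\varepsilon\,\mathbb E[(B_S(y)+s_S(y))^2/s_S(y)^b]\le\varepsilon\Lambda$. ∎

### A.3 Covariance of the fitted noise

Let $\kappa>0$ solve $\sum_kN_kL_k=n$, where $L_k=n\lambda_k/(\kappa+n\lambda_k)$. Define
$$\Gamma_n(x,x')=\frac{\sum_kN_kL_k^2P_k(x,x')}{\sum_kN_kL_k(1-L_k)}.$$
Its diagonal value is the variance predicted in [6, 25]. From now on, $h_i$ is the quantity in Lemma A.1(c) computed within the training sample. Adding a test point can only decrease it.

**Proposition A.4.** *For all $x,x'\in S^d$, the interpolation weights satisfy*
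$$\mathbb E\sum_i\frac{w_i(x)^2}{h_i}\le\Lambda,\qquad\mathbb E\sum_i|w_i(x)|^3\le\varepsilon^{1/2}\Lambda,\qquad\mathbb E\big|\langle w(x),w(x')\rangle-\Gamma_n(x,x')\big|\le\varepsilon^{1/4}\Lambda.$$

*Proof.* By rotation invariance, the moment bounds of A.2 hold for each fixed $x$. The first claim follows from Lemma A.2. By (2) and (5), $\mathbb E\sum_iw_i(x)^4\le\varepsilon\Lambda$, and Cauchy–Schwarz gives the second claim. The third takes three steps. Write $c_l,s_l$ for $c_S,s_S$ with $S=\{X_1,\dots,X_l\}$.

*Concentration.* By (2), (5) and the Efron–Stein inequality,
$$\operatorname{var}c_n(x,x')\le n\,\mathbb E(c_n-c_{n-1})(x,x')^2\le\varepsilon\Lambda.$$
Thus $s_n(x)$ and $s_{n-1}(x)$ are within $\sqrt\varepsilon\Lambda$ in $L^2$ of $\bar s:=\mathbb Es_n(x)$. By (3), $\bar s\in[1/\Lambda,\Lambda]$.

*The mean.* By (2), as integral operators,
$$\mathbb Ec_n=K-AK,\qquad A(x,z)=n\,\mathbb E\frac{c_{n-1}(x,z)}{s_{n-1}(z)}.$$
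Write $A=(n/\bar s)\mathbb Ec_n+\Delta$, where
$$\Delta(x,z)=n\,\mathbb E\Big[c_{n-1}(x,z)\Big(\frac1{s_{n-1}(z)}-\frac1{\bar s}\Big)\Big]+\frac n{\bar s}\,\mathbb E(c_{n-1}-c_n)(x,z).$$
In $L^2(\mu\otimes\mu)$, the first term has norm at most $\sqrt n\,\mathbb E[\sqrt B\,|1/s_{n-1}-1/\bar s|]\le\sqrt{n\varepsilon}\Lambda$, by Lemma A.3. The second has norm at most $\mathbb E[B/s_{n-1}]/\bar s\le\Lambda$. All these kernels are rotation invariant, so the eigenvalues $e_k$ of $\Delta$ satisfy $\sum_kN_ke_k^2\le n\varepsilon\Lambda$. Solving for the eigenvalues $m_k$ of $\mathbb Ec_n$ gives
$$m_k=(1-e_k)\frac{\bar s\lambda_k}{\bar s+n\lambda_k}.$$
Put $\Phi(s)=\sum_kN_k\lambda_k/(s+n\lambda_k)$. Since $\lambda_k/(s+n\lambda_k)\le1/n$, Cauchy–Schwarz gives
$$\sum_kN_k\Big|m_k-\frac{\bar s\lambda_k}{\bar s+n\lambda_k}\Big|\le\Lambda\sqrt{\varepsilon\,\Phi(\bar s)}. \tag{6}$$
Now $\sum_kN_km_k=\bar s-\tau$. Hence $\Phi(\bar s)\le2$ and $|\tau/\bar s+\Phi(\bar s)-1|\le\sqrt\varepsilon\Lambda$.

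Let $\kappa_\tau$ solve $\tau/\kappa_\tau+\Phi(\kappa_\tau)=1$, so that $\kappa_0=\kappa$. Lemma A.1(a) gives
$$-\Phi'(s)\ge\frac1{\Lambda(s+C)^2}. \tag{7}$$
Integrating, $|(\bar s+C)^{-1}-(\kappa_\tau+C)^{-1}|\le\sqrt\varepsilon\Lambda$. Therefore $|\bar s-\kappa_\tau|\le\sqrt\varepsilon\Lambda$ and $\kappa_\tau\in[1/\Lambda,\Lambda]$. The kernel
$$\bar c_s=\sum_kN_k\frac{s\lambda_k}{s+n\lambda_k}P_k$$
satisfies $|\partial_s\bar c_s|\le\Phi(s)$. Together with (6) and the variance bound, this proves
$$\mathbb E|c_n(x,x')-\bar c_{\kappa_\tau}(x,x')|\le\sqrt\varepsilon\Lambda. \tag{8}$$

*Differentiation.* Show the ridge as a superscript, and let $w$ denote the weights at $\tau=0$. The resolvent identity gives
$$c_n^\tau(x,x')-c_n^0(x,x')=\tau\langle w(x),w(x')\rangle-\tau^2w(x)^{\mathsf T}(K(S,S)+\tau I)^{-1}w(x').$$
By Lemma A.1(c) and the first claim, the last term has $L^1$ norm at most $\tau^2\Lambda$.

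The map $\tau\mapsto\kappa_\tau$ is the inverse of $s\mapsto s-s\Phi(s)$. On $[\kappa_0,\kappa_1]$ we have $\Phi\le1$, so by (7) the latter map has derivative at least $1/\Lambda$. Its second derivative and $\partial_s^2\bar c_s$ are bounded in absolute value by $2\Phi(s)/s\le\Lambda$. Thus $\tau\mapsto\bar c_{\kappa_\tau}(x,x')$ has second derivative bounded by $\Lambda$. Its derivative at zero is
$$\frac{n^{-1}\sum_kN_kL_k^2P_k(x,x')}{1-n^{-1}\sum_kN_kL_k^2}=\Gamma_n(x,x').$$
Applying (8) at $\tau$ and at $0$ bounds the error in the third claim by $\Lambda(\tau+\sqrt\varepsilon/\tau)$. Take $\tau=\varepsilon^{1/4}$. ∎

**Lemma A.5.** *Let $V$ be uniform on $S^{d-1}$. There is a random variable $R>0$, independent of $V$, such that for all $u,u'$,*
$$\lim_{n\to\infty}\Gamma_n(y(u),y(u'))=\frac{2\nu}d\,\mathbb E\cos\big\langle R\sqrt d\,V,\,u-u'\big\rangle.$$
*As $d\to\infty$, $R\to1$ in probability and $\mathbb P(R>2)\le e^{-cd}$.*

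*Proof.* Fix $d$ and put $\alpha=d+2\nu$. The eigenvalue $\lambda_k$ is a nonnegative combination of the $a_j$ with $j\ge k$ and $j\equiv k\pmod 2$. Comparison with (1) therefore shows that, along each parity class $i\in\{0,1\}$,
$$n\lambda_k/\kappa=(1+o(1))(k_i/k)^\alpha\qquad(k\to\infty).$$
Here only the scales $k_0,k_1$ depend on $n$, and $(k_0/k_1)^\alpha$ is the ratio of the two limits in the kernel condition. The equation for $\kappa$ forces $k_i\to\infty$ as $n\to\infty$.

Since $N_k\sim2k^{d-1}/(d-1)!$ and $\alpha>d$, dominated convergence of Riemann sums gives, for $b=1,2$,
$$\sum_{k\equiv i}N_kL_k^b\sim\frac{k_i^dA_b}{(d-1)!},\qquad A_b=\int_0^\infty\frac{\rho^{d-1}d\rho}{(1+\rho^\alpha)^b}.$$
These are beta integrals, with $A_1=(\pi/\alpha)/\sin(2\pi\nu/\alpha)\asymp1$ and $A_2=(2\nu/\alpha)A_1$. In particular $A_2/(A_1-A_2)=2\nu/d$.

The case $b=1$ shows that $rk_i\to\bar k_i$, where $\bar k_0^d+\bar k_1^d=(d-1)!/A_1$. By Stirling's formula, $e\bar k_i/d\to1$ as $d\to\infty$.

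For points at angle $\theta$, Laplace's integral is $P_k=\mathbb E(\cos\theta+\mathrm iV_1\sin\theta)^k$. Here $\theta\sim\ell|u-u'|$. So if $k/k_i\to\rho$, then $P_k\to\mathbb E\cos\langle R\sqrt dV,u-u'\rangle$ with $R=\rho\,e\bar k_i/d$. The same Riemann sums prove the formula, with $i$ chosen with probability proportional to $\bar k_i^d$, and $\rho$ having density $\rho^{d-1}(1+\rho^\alpha)^{-2}/A_2$.

Finally, $A_2\asymp1/d$ gives $\mathbb P(\rho<t)\le Ct^d$ and $\mathbb P(\rho>t)\le Ct^{-d}$. These imply the claims about $R$. ∎

### A.4 Reduction to finitely many points

The polynomials of degree at most $J$ on $\mathbb R^d$ form a space of dimension $M_J$. Choose $M_J$ nodes $u_{J,a}\in B_T$ maximizing the absolute Vandermonde determinant. By Cramer's rule, their Lagrange polynomials are bounded by one on $B_T$. Let $I_J$ denote interpolation at these nodes. For $J\ge J_0:=\lceil d^{0.99}\rceil$,
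$$M_J\le(e(1+d/J))^J\le d^{0.02J}.$$
In particular $M_{J_0}=e^{o(d)}$.

The Markov–Kellogg inequality states that $\sup_{B_T}|\nabla f|\le J^2T^{-1}\sup_{B_T}|f|$ for polynomials of degree $J$. Hence
$$\|I_Jf\|_{C^2}\le J^4\sum_a|f(u_{J,a})|. \tag{9}$$
If $I_jf\to f$ pointwise, then summing $I_{j+1}f-I_jf=I_{j+1}(f-I_jf)$ gives
$$\|f-I_Jf\|_{C^2}\le\sum_{j\ge J}(j+1)^4\sum_a|(f-I_jf)(u_{j+1,a})|. \tag{10}$$
We identify a function $F$ on the sphere with $F\circ y$ on $B_T$.

**Lemma A.6.** *There is an event $\mathcal E$, determined by $X,X_1,\dots,X_n$, with $\mathbb P(\mathcal E^c)\le\Lambda2^{-d}$, on which the following holds. For all $J\ge J_0$ and all $F=\sum_iv_iK(\cdot,X_i)$,*
$$\sup_{B_T}|F-I_JF|\le d^{-J/5}\|F\|_{\mathcal H}.$$

*Proof.* Let $\delta_i$ be the distance from $X_i$ to $\{X,-X\}$. Let $\mathcal E$ be the event that
$$\min_i\delta_i\ge r/2\qquad\text{and}\qquad\sum_ih_i^{-1}e^{-d\delta_i^2/r^2}\le2^d.$$
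The first condition fails with probability at most $2^{1-d}$. The cap bound gives $n\,\mathbb Ee^{-d\delta_1^2/r^2}\le2d^{-d/2}\Gamma(d/2+1)\le2$. Also $\delta_i$ is independent of $h_i$, because $X$ is uniform. Markov's inequality now bounds $\mathbb P(\mathcal E^c)$.

Split the power series of $K$ at degree $U=J\sqrt d/r^2$, and write $F=F_{\rm lo}+F_{\rm hi}$ accordingly.

*High degrees.* The coefficients of $K_{\rm hi}$ sum to at most $C(r^2U)^{-\nu}\le C$. On $\mathcal E$, for $u\in B_T$, we have $|y(u)-X|\le r/4\le\delta_i/2$, so $|\langle y(u),X_i\rangle|\le1-\delta_i^2/8$. Since $\sum_ih_iv_i^2\le\|F\|_{\mathcal H}^2$ and $U/8\ge d/r^2$,
$$|F_{\rm hi}(y(u))|^2\le C\|F\|_{\mathcal H}^2\sum_ih_i^{-1}e^{-U\delta_i^2/4}\le C2^de^{-J\sqrt d/32}\|F\|_{\mathcal H}^2\le d^{-J}\|F\|_{\mathcal H}^2.$$

*Low degrees.* Put $\Xi(y)=\bigoplus_{j\le U}r^{-\nu}\sqrt{a_j}\,y^{\otimes j}$. Then $F_{\rm lo}(y)=\langle\Xi(y),\sum_iv_i\Xi(X_i)\rangle$, and the second vector has norm at most $\|F\|_{\mathcal H}$. It suffices to approximate $\Xi(y(u))$ by its Taylor polynomial of degree $J$.

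For a real unit vector $v$ and complex $|\zeta|\le1/2$, the vector $(\sqrt{1-\zeta^2},\zeta v)$ has squared Hermitian norm at most $1+2|\zeta|^2$. Its $j$-th tensor power is thus bounded by $e^J$ on the disc of radius $(4+j/J)^{-1/2}$. For $j\le U$,
$$q_j:=\ell^2T^2(4+j/J)\le C/\sqrt d.$$
By Cauchy's estimate, the Taylor remainder of $y(u)^{\otimes j}$ on $B_T$ has squared norm at most $4e^{2J}q_j^{J+1}$. Moreover
$$\sum_{j\le U}r^{-2\nu}a_jq_j\le Cd^{-1}r^{2-2\nu}(1+U^{1-\nu}/J)\le C.$$
The remainder of $\Xi$ therefore has norm at most $(C/d)^{J/4}$.

So $F$ is within $2(C/d)^{J/4}\|F\|_{\mathcal H}$ of a polynomial of degree $J$ on $B_T$. Passing to $I_JF$ costs a factor of at most $1+M_J\le2d^{0.02J}$. ∎

### A.5 Proof of Theorem 3.1

Write $\hat\eta=\Pi\eta+\mathcal N$, where $\Pi g=\sum_iw_i\,g(X_i)$ and $\mathcal N=\sum_iw_i\,(Y_i-\eta(X_i))$.

**Step 1: the noise-free part is flat.** In this step $d$ is fixed, and implied constants may depend on it.

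By the boundary condition, $\eta$ is within $O(\sqrt\delta)$ in $L^2$ of a bounded $O(1/\delta)$-Lipschitz function. That function is within $O(1/(\delta k))$ of its projection $g$ onto degrees at most $k$. With $\delta=k^{-2/3}$ we obtain
$$\|\eta-g\|_2=O(k^{-1/3}),\qquad\|g\|_{\mathcal H}=O(r^\nu k^{d/2+\nu}).$$
Apply (4) to $\eta-g$, and use $|g-\Pi g|\le\sqrt{s_n}\,\|g\|_{\mathcal H}$. Taking $k$ to be a small power of $n$ gives $\mathbb E|\Pi\eta(X)-\eta(X)|=O(n^{-a})$ for some $a>0$. The same bound holds at each $y(u)$, since this point is uniform and independent of the sample.

With probability tending to one, $\eta$ is constant on $y(B_T)$. Take $J=\lceil\log n\rceil$. Since $M_J\le(J+1)^d$, inequality (9) shows that $\|I_J\Pi\eta-\eta(X)\|_{C^2}\to0$ in probability.

On $\mathcal E$, Lemma A.6 and (10) give $\|\Pi\eta-I_J\Pi\eta\|_{C^2}=O(d^{-J/6})\|\Pi\eta\|_{\mathcal H}$. Here $\mathbb E\|\Pi\eta\|_{\mathcal H}^2\le\mathbb E\sum_ih_i^{-1}\le n\Lambda$, and $d^{-J/6}\le1/n$ for large $d$. Hence
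$$\|\Pi\eta-\eta(X)\|_{C^2}\rightsquigarrow0.$$

**Step 2: the noise part is nearly a polynomial.** Fix $u\in B_T$ and $j\ge J_0$, and put $e_i=(w_i-I_jw_i)(u)$. The function $\sum_iv_iw_i$ has squared $\mathcal H$-norm at most $\sum_iv_i^2/h_i$. Lemma A.6 and duality therefore give $\sum_ih_ie_i^2\le d^{-2j/5}$ on $\mathcal E$. Proposition A.4 gives $\mathbb E\sum_ie_i^2/h_i\le\Lambda M_j^2$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ie_i^2\Big]\le\Lambda M_jd^{-j/5}.$$
Given the inputs, the noise variables are independent, centered and bounded by one. Hence $\mathbb E[\mathbf 1_{\mathcal E}|(\mathcal N-I_j\mathcal N)(u)|]\le\Lambda d^{-0.09j}$. Summing in (10),
$$\|\mathcal N-I_{J_0}\mathcal N\|_{C^2}\rightsquigarrow0. \tag{11}$$

**Step 3: a Gaussian field with the same covariance.** In the notation of Lemma A.5, let $\omega=\min(R,2)\sqrt d\,V$. Let $G_1$ be the centered Gaussian field with covariance $\mathbb E\cos\langle\omega,u-u'\rangle$.

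On $B_T$ we have $\mathbb E\langle\omega,u\rangle^{2j}\le(Cj)^j$. The degree $j$ Taylor remainder of $G_1(u)$ thus has standard deviation at most
$$\frac{(\mathbb E\langle\omega,u\rangle^{2j+2})^{1/2}}{(j+1)!}\le(C/j)^{j/2}.$$
Hence $\mathbb E|(G_1-I_jG_1)(u)|\le(1+M_j)(C/j)^{j/2}$, and by (10), the limit (11) also holds for $G_1$.

We now couple the values at the $D=M_{J_0}=e^{o(d)}$ nodes. Yurinskii's theorem [23, Chapter 10] states the following. Let $\zeta_i$ be independent centered vectors in $\mathbb R^D$, let $\delta>0$, and put $b=D\delta^{-3}\sum_i\mathbb E|\zeta_i|^3$. Then $\sum_i\zeta_i$ can be coupled with a centered Gaussian vector of the same covariance so that they differ by more than $3\delta$ with probability at most $Cb(1+|\log b|/D)$.

Apply this, conditionally on the inputs and $O$, to the vector of values of $\mathcal N$ at the nodes. By Proposition A.4, the sum of third moments has expectation at most $D^{3/2}\sqrt\varepsilon\Lambda$. So with probability tending to one, the vector is within $e^{-cd}$ of $\Sigma^{1/2}Z$. Here $\Sigma$ is its conditional covariance, and $Z$ is conditionally standard Gaussian.

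Let $\bar\Sigma$ be the covariance of $\sigma\sqrt{2\nu/d}\,G_1$ at the nodes. The Powers–Størmer inequality bounds $\|\Sigma^{1/2}-\bar\Sigma^{1/2}\|_F^2$ by the trace norm of $\Sigma-\bar\Sigma$. By Proposition A.4 and Lemma A.5, for large $n$,
$$\mathbb E|\Sigma^{1/2}Z-\bar\Sigma^{1/2}Z|^2\le\sum_{a,a'}\mathbb E|\Sigma_{aa'}-\bar\Sigma_{aa'}|\le e^{-cd}.$$
Sample the field $\sigma\sqrt{2\nu/d}\,G_1$ conditionally on having node values $\bar\Sigma^{1/2}Z$. Then (9), and (11) for both fields, give
$$\|\mathcal N-\sigma\sqrt{2\nu/d}\,G_1\|_{C^2}\rightsquigarrow0.$$

**Step 4: from $G_1$ to $G$.** Suppose that $H$ is a smooth centered Gaussian field on $B_T$, and that all its mixed derivatives of order at most $m+1$ in unit directions have standard deviation at most $s$. Then
$$\mathbb E\|H\|_{C^m}\le Cs\sqrt d. \tag{12}$$
Indeed, for $i\le m$ the map $(u,v)\mapsto\partial_v^iH(u)$ is $Cs$-Lipschitz from $B_T\times B_1$ into $L^2$. The Sudakov–Fernique inequality compares it with a linear Gaussian process on this subset of $\mathbb R^{2d}$.

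Let $\omega'=R'\sqrt d\,V$, where $dR'^2$ is an independent $\chi^2_d$ variable, so that $\omega'$ is standard Gaussian. Let $W,W'$ be independent white noises on the probability space carrying $(\omega,\omega')$. Realize
$$G_1(u)=\int\cos\langle\omega,u\rangle\,dW+\int\sin\langle\omega,u\rangle\,dW',$$
and realize $G$ by the same formula with $\omega'$.

The projections of $\omega$ and $\omega'$ onto unit vectors are bounded in every fixed $L^q$, and those of $\omega-\omega'$ tend to zero in every fixed $L^q$. So all mixed derivatives of $G_1-G$ of order at most three have standard deviation $o(1)$, uniformly on $B_T$. By (12), $\mathbb E\|G_1-G\|_{C^2}=o(\sqrt d)$. Gluing the two couplings completes the proof. ∎

### A.6 Proof of Theorem 4.1

Put $g=G/\sqrt d$. By (12) and Gaussian concentration,
$$\mathbb P(\|g\|_{C^3}\le C)\to1. \tag{13}$$
Maxima of such fields over balls were computed with the replica method by Fyodorov and Sommers [12]. We use the following rigorous formula.

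**Theorem** (Chen and Sen [8]; see also [10]). *Let $\xi(q)=\sum_{j\ge2}\xi_jq^j$, with $\xi_j\ge0$ and $\xi(2)<\infty$. Let $H$ be the centered Gaussian field on $S^{d-1}$ with covariance $\xi(\langle v,v'\rangle)$, and let $b\ge0$. Then, in probability,*
$$\max_v\Big(\frac{H(v)}{\sqrt d}+bv_1\Big)\to\frac12\inf_\phi\Big\{b^2\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big\},$$
*where $\phi$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$.*

The field $v\mapsto G(tv)$ has covariance $e^{-t^2}e^{t^2\langle v,v'\rangle}$. Its constant term is negligible after division by $\sqrt d$. Its linear term is $te^{-t^2/2}\langle Z,v\rangle$, with $Z$ standard Gaussian and independent of the other terms. Since $|Z|/\sqrt d\to1$, rotation invariance lets us apply the theorem with $b^2=t^2e^{-t^2}$ and $\xi''(q)=t^4e^{-t^2(1-q)}$. The substitution $s=t^2(1-q)$, $\psi(s)=t^2\phi(q)$ gives
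$$\max_{|u|=t}g(u)\to\Psi(t).$$

We next check the properties of $\Psi$. Write $\mathcal J_t(\psi)$ for the functional whose infimum is $\Psi(t)$, including the factor $1/2$.

- The constant function $\psi=t$ gives $\Psi(t)\le t$.
- Let $t\le1$, and let $U$ be uniform on $[0,t^2]$. Then $\min(E,t^2)$ stochastically dominates $U$. Using $1/\psi\ge2/t-\psi/t^2$, we get $2\mathcal J_t(\psi)\ge2t+\mathbb E\psi(\min(E,t^2))-\mathbb E\psi(U)\ge2t$. So $\Psi(t)=t$.
- Let $t<t'$. If $\mathcal J_{t'}(\psi)\le t'$, then $\psi\le2t'e^{t'^2}$. Restricting $\psi$ shows that $\Psi(t')-\Psi(t)\ge(t'^2-t^2)e^{-t'^2}/(4t')$.
- If $\mathcal J_t(\psi)\le t$, then $\psi(t^2)\ge t/2$. Extending $\psi$ by a constant shows that $\Psi(t')-\Psi(t)\le(t'^2-t^2)/t$.
- Let $t>1$. Concavity gives $\psi(s)\le s\psi(1)$ for $s\ge1$. Hence $2\mathcal J_t(\psi)\ge\psi(1)/e+\log(t^2)/\psi(1)$, and $\Psi(t)\ge\sqrt{(2/e)\log t}$. Multiples of $1+s$ give $\Psi(t)\le\sqrt{2\log(1+t^2)}$.

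Thus $\Psi$ is a continuous increasing bijection. A finite grid of radii and (13) now give $\max_{|u|\le t}(\pm g)\to\Psi(t)$ for both signs.

Take $T>\max(1,\Psi^{-1}(\gamma))$. With probability tending to one, $f^*$ is constant on $y(B_T)$. Suppose its value is $0$; the other case is symmetric. By Theorem 3.1, uniformly on $B_T$,
$$\hat\eta(y(u))-\tfrac12=\sigma\sqrt{2\nu}\,(g(u)-\gamma)+o(1).$$
Since $g(0)\to0$, the point $X$ is classified correctly with probability tending to one. Likewise, $y(B_t)$ contains no adversarial example if $\Psi(t)<\gamma$, and contains one if $\Psi(t)>\gamma$. As $|y(u)-X|\sim\ell|u|$, we obtain $r_{\rm adv}/\ell\rightsquigarrow\Psi^{-1}(\gamma)$. The theorem follows from $\ell=er/\sqrt d$ and $r_{\rm nn}/r\rightsquigarrow1$. ∎

### A.7 Proof of Theorem 4.3

Each statement below about $g$ also holds for $-g$, so we may assume $f^*(X)=0$.

1. The frame $O$ is already uniformly random, so we may take $v$ fixed. The law of $(G(tv))_{|t|\le T}$ does not depend on $d$. Hence $\sup_{|t|\le T}|g(tv)|\to0$.

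2. Let $Z=\nabla G(0)$. Gaussian regression gives $G(u)=e^{-|u|^2/2}\langle Z,u\rangle+\tilde G(u)$, where $\tilde G$ is rotation invariant and independent of $Z$. The law of $\tilde G$ on a line through the origin does not depend on $d$. Thus, uniformly for $|t|\le T$,
$$g(tZ/|Z|)\to te^{-t^2/2}.$$
The maximum of the limit is $e^{-1/2}$, attained at $t=1$. By Theorem 3.1, the gradient direction of $\hat\eta$ differs from $Z/|Z|$ by $o(1)$. By (13), this does not change the limit.

3. Differentiating the covariance shows that $\nabla^2G(u)+G(u)I$ has entry covariances $\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. It is therefore a GOE matrix. Fix a small $\delta>0$. By the large deviation principle for its spectral measure [5], the third largest eigenvalue is below $(2-\delta)\sqrt d$ with probability at most $e^{-c(\delta)d^2}$. Take a union bound over a $\delta$-net of $B_T$ with at most $(3T/\delta)^d$ points, and use (13). With probability tending to one, the third largest eigenvalue of $\nabla^2g(u)$ is at least $2-g(u)-C\delta$ throughout $B_T$.

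   Start at $u_0=0$. Given $u_j$, choose a unit vector $v$, orthogonal to $u_j$ and to the gradient of $\hat\eta\circ y$ at $u_j$, that maximizes $\partial_v^2(\hat\eta\circ y)(u_j)$. Put $u_{j+1}=u_j+\delta v$, so that $|u_j|^2=j\delta^2$. The min-max principle, Theorem 3.1 and Taylor's formula give
$$2-g(u_{j+1})\le(1-\delta^2/2)(2-g(u_j))+C\delta^3+o(1).$$
   After $\lfloor T^2/\delta^2\rfloor$ steps, $g\ge2(1-e^{-T^2/2})-C\delta-o(1)$. For small fixed $\delta$, this exceeds $\gamma$ by a positive constant. ∎

### A.8 Proof of Proposition 5.1

The upper bound holds for every interpolating rule. For the lower bound, fix $d$ and $\theta<1$, and consider all $y$ with $|y-X|\le\theta r_{\rm nn}$.

Let $X_{(i)}$ be the $i$-th nearest neighbor of $X$, at distance $\rho_i$. By the law of large numbers for order statistics, $\rho_i/(ri^{1/d})$ is bounded above and below in probability, uniformly for $i\le2k$. The total unnormalized weight at $X$ is at least $k\rho_k^{-\delta}\asymp k^{1-\delta/d}r^{-\delta}$.

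Moving from $X$ to $y$ changes the weights in two ways. First,
$$\big||y-X_{(i)}|^{-\delta}-\rho_i^{-\delta}\big|\le C(\theta,\delta)\,\rho_1\rho_i^{-\delta-1},$$
and the sum of these terms over $i\le2k$ is $o_{\mathbb P}(k^{1-\delta/d}r^{-\delta})$. Second, the two sets of neighbors differ only in points with $|\rho_i-\rho_k|\le2\rho_1$. Since $\rho_1/\rho_k\to0$, there are $o_{\mathbb P}(k)$ such points, each of weight $O(\rho_k^{-\delta})$.

Thus $\sup_y|\hat\eta(y)-\hat\eta(X)|\to0$ in probability. At $X$, the largest normalized weight tends to zero, and $\eta$ equals $\eta(X)$ at all the neighbors with probability tending to one. Chebyshev's inequality gives $\hat\eta(X)-\eta(X)\to0$. Hence $\mathbb P(r_{\rm adv}\ge\theta r_{\rm nn})\to1$ as $n\to\infty$. ∎

### A.9 Proof of Proposition 5.2

Rescale so that a unit ball inside the polytope contains one training point in expectation. As $n\to\infty$, with probability tending to one, $X$ lies in the convex hull of the data and at distance more than $6$ from both the class boundary and the boundary of the polytope. Also $\mathbb P(r_{\rm nn}<1/2)\le2^{-d}$.

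Suppose the Delaunay simplex containing $X$ has circumradius above $3$. Shrinking its circumscribed ball about $X$ gives an empty ball of radius $3$ containing $X$. Then some point of a $1$-net of the ball of radius $3$ about $X$ is the center of an empty ball of radius $2$. This has probability at most $7^de^{-2^d}$. So the simplex has diameter at most $6$, except with probability $o(1)$.

Let $V_i$ be its vertices, $W_i$ the barycentric coordinates of $X$, and $\epsilon_i$ the indicator that the label of $V_i$ is flipped. As observed in [3], $W$ is uniform on the standard simplex, so $\mathbb E\sum_iW_i^2=2/(d+2)$. In particular $\sum_iW_i\epsilon_i\rightsquigarrow p$.

The point $X'=\sum_iW_i\epsilon_iV_i/\sum_iW_i\epsilon_i$ lies on a face whose vertices are all mislabeled, so it is an adversarial example. Since $\sum_iW_i(V_i-X)=0$,
$$X'-X=\frac{\sum_iW_i(\epsilon_i-p)(V_i-X)}{\sum_iW_i\epsilon_i}.$$
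On the event that the diameter is at most $6$, the numerator has second moment at most $72p/(d+2)$. Chebyshev's inequality finishes the proof. ∎
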